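# Optimal Label Complexity of Agnostic Robust Learning with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when unlabeled data and a bounded number of labeled examples suffice to match the best adversarially robust risk in a hypothesis class. For every class and every perturbation map on a countable domain, this is possible if and only if the robust shattering dimension $r$ is finite. With $k$ possible labels, our learner has excess robust risk at most $\epsilon$ with probability $1-\delta$ from $O\big((r\log^2k+\log(1/\delta))/\epsilon^2\big)$ labeled examples. For each fixed $k\ge3$ this is optimal for every class, and for $k=2$ it is the best possible bound in terms of $r$. In general the number of unlabeled examples depends on the distribution. If the robust loss class has finite VC dimension $D$, then $\tilde O(kD/\epsilon)$ of them suffice. The main tool is a new covering theorem for families of independent sets in a graph.

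## 1 Motivation

A classifier that must withstand test-time perturbations can need much more training data than an ordinary one [20]. Labels are usually the expensive part of that data, and unlabeled examples are known to improve robustness in practice [7]. We ask how many labels remain necessary once unlabeled examples are cheap.

Attias, Hanneke and Mansour [3] answered this when some hypothesis has zero robust risk. The number of labels is then governed by a parameter $\mathrm{VC}_U$, which can be far below the VC dimension. The agnostic case, where the best robust risk is some $\eta>0$, behaves differently. Their learner guarantees only $3\eta+\epsilon$. For the usual goal of $\eta+\epsilon$, they show that $\Omega(r/\epsilon^2)$ labels can be necessary, where $r$ is the robust shattering dimension of Montasser, Hanneke and Srebro [17]. Both papers use $r$ only for lower bounds. The available upper bounds for $\eta+\epsilon$ come from supervised learning and involve larger parameters. This left the agnostic problem without a characterization.

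We obtain three results.

1. We give a learner with robust risk $\eta+\epsilon$ whose label complexity is linear in $r$, with no logarithmic factor in $r$ or $1/\epsilon$. It handles any finite number of labels.
2. We prove lower bounds linear in $r$ for every class, even when the learner knows the marginal distribution. Hence $r$ characterizes the problem.
3. For binary classes whose robust loss class has finite VC dimension, we deduce that the supervised agnostic lower bound of [17] is tight at all sufficiently small $\epsilon$.

The obstacle is that uniform convergence of the robust loss can fail even when $r$ is small. We therefore approximate hypotheses from one side only. Using unlabeled data, we build a short list of predictors, one of which is robustly correct almost everywhere that the best hypothesis is. The list comes from a boosting procedure on pairs of examples that no predictor can handle simultaneously. Labels are needed only to choose among the listed predictors.

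## 2 Related Work

Most of the theory of robust learning is supervised. VC classes are robustly learnable by improper rules [17]. Montasser [16] recently obtained a sample bound linear in the VC dimension, and Hanneke and Shaeiri [12] obtained the optimal VC rates, including in the agnostic case. For labels, our bound replaces the VC dimension by $r$. This is never larger, and it can be zero when the VC dimension is infinite [17]. Supervised robust learnability is characterized in [18] by a dimension of a global one-inclusion graph, which is $\Omega(r)$. A relaxation of $r$ gives transductive guarantees in [19], but the comparator there faces larger perturbations than the learner.

The closest work is [3], whose question we take up. Earlier semi-supervised guarantees use a number of labels of order the VC dimension [2] or assume a Gaussian model [7]. Our supervised corollary has an analogue in ordinary multiclass learning, where the Natarajan dimension controls the $1/\epsilon^2$ term and a larger dimension controls the $1/\epsilon$ term [8]. That work also uses multiplicative weights to pass from the larger dimension to the smaller one.

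Several ingredients are borrowed. Learning by selecting from a cover goes back to [5], and random covers that work for one hypothesis at a time come from [14]. Convex programs on the conflict graph were used to compute optimal robust losses in [6]. We use the one-inclusion predictor [13] for partial concept classes [1], a potential in the style of AdaBoost [11], and chaining [10]. The optimal agnostic rate for partial classes was found in [21]. Our covering theorem resembles the graph container method [15] and the disambiguation theorem of [1]. Its containers are themselves independent sets, and its bound does not depend on the size of the graph.

## 3 A Formal Definition of Semi-Supervised Robust Learning

Let $\mathcal X$ be a countable domain. Countability avoids measurability questions, and no bound below depends on $|\mathcal X|$. Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$. At test time an adversary may replace $x$ by any point of a set $U(x)\subseteq\mathcal X$ that contains $x$. The learner knows $\mathcal H$ and $U$.

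The *safe set* of a predictor $f:\mathcal X\to\mathcal Y$ is
$$S(f)=\{(x,y): f(z)=y\text{ for all }z\in U(x)\}.$$
For a distribution $P$ on $\mathcal X\times\mathcal Y$, the robust risk is $R(f)=1-P(S(f))$, and $\eta=\inf_{h\in\mathcal H}R(h)$. We write $\mu$ for the marginal of $P$ on $\mathcal X$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Conflicts.** Examples $(x,y)$ and $(x',y')$ *conflict* if $y\ne y'$ and $U(x)\cap U(x')\ne\emptyset$. Every safe set is conflict-free. Conversely, let $A$ be a conflict-free set of examples. Define $f_A$ to equal $y$ on $U(x)$ for each $(x,y)\in A$, and $1$ elsewhere. These assignments are consistent, so
$$A\subseteq S(f_A),\qquad R(f_A)\le1-P(A).\tag{1}$$

**Robust shattering dimension.** Conflicting pairs $(u_1^0,u_1^1),\dots,(u_m^0,u_m^1)$ are *shattered* if, for every $\sigma\in\{0,1\}^m$, some $h\in\mathcal H$ has $u_i^{\sigma_i}\in S(h)$ for all $i$. The dimension $\mathrm{RS}_U(\mathcal H)$ is the supremum of such $m$. For $k=2$ this is the definition of [17], and requiring both examples of each pair to have the same point $x$ gives $\mathrm{VC}_U$.

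We write $D$ for the VC dimension of the set system $\{S(h):h\in\mathcal H\}$, or $1$ if that is larger. It affects only our bound on unlabeled data. It is finite, for example, for finite classes, for VC classes with perturbation sets of bounded size [4], and for halfspaces with norm-ball perturbations [9].

As an illustration, consider the following *block class*, which is of the kind used in [17]. There are $m$ disjoint blocks $\{x_i,z_i,x_i'\}$, with
$$U(x_i)=\{x_i,z_i\},\qquad U(x_i')=\{x_i',z_i\},\qquad U(z_i)=\{x_i,z_i,x_i'\}.$$
Every hypothesis has $h(x_i)=1$ and $h(x_i')=2$, while each $h(z_i)\in\{1,2\}$ is arbitrary. Thus a hypothesis protects exactly one of $(x_i,1)$ and $(x_i',2)$ in each block. Here $\mathrm{VC}_U=0$ and $\mathrm{RS}_U=m$. If $\eta=0$, the marginal reveals which example to protect. If $\eta>0$, both points can have positive mass, and only labels reveal the better choice.

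**Goal of the learner.** The learner receives $n$ independent examples from $P$. It may also draw independent unlabeled points from $\mu$, stopping after finitely many. For every $P$, it must output a predictor $\hat f$, not necessarily in $\mathcal H$, with
$$R(\hat f)\le\alpha\eta+\epsilon\quad\text{with probability at least }1-\delta.$$
Let $n(\alpha,\epsilon,\delta)$ be the least $n$ for which this is possible. Our main interest is $\alpha=1$. In [3] the number of unlabeled points is fixed in advance. Our lower bounds apply to that model as well, and so do our upper bounds when $D<\infty$.

## 4 Learning Algorithm and Guarantees

Algorithm 1 first builds lists of conflict-free sets at successively finer accuracies. It does so with the procedure $\mathrm{List}(\beta,\delta)$ of Lemma 2 in the appendix, which uses only unlabeled data. It then uses the labels to choose a chain through these lists.

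> **Algorithm 1: Learning from one-sided covers**
>
> **Inputs:** $\epsilon$, $\delta$, unlabeled access to $\mu$, and $n$ labeled examples with empirical distribution $\hat P$.
>
> **Covering phase**
>
> 1. Set $M=\lceil\log_2(4/\epsilon)\rceil$ and $\mathcal F_0=\{\emptyset\}$.
> 2. For $j=1,\dots,M$, set $\mathcal F_j=\mathrm{List}(2^{-j}/k,\ 2^{-j-1}\delta)$.
>
> **Selection phase**
>
> 3. Define
> $$\lambda_j=\frac1n\ln\frac{2^{j+3}|\mathcal F_{j-1}||\mathcal F_j|}{\delta},\qquad \mathrm{pen}_j(A,B)=2\sqrt{\hat P(A\triangle B)\lambda_j}+5\lambda_j.$$
> 4. A *chain* is a sequence $(B_0,\dots,B_j)$ with $1\le j\le M$ and $B_i\in\mathcal F_i$. Its *score* is
> $$\hat P(B_j)-\sum_{i=1}^j\mathrm{pen}_i(B_{i-1},B_i).$$
> 5. Let $\hat B$ be the last set of a chain of maximum score. Output $f_{\hat B}$.

**Theorem 1.** *Suppose $\mathrm{RS}_U(\mathcal H)\le r$ for an integer $r\ge1$, and let $\epsilon,\delta\in(0,1/2]$. Algorithm 1 achieves*
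$$n(1,\epsilon,\delta)\le C\,\frac{r\ln^2k+\ln(1/\delta)}{\epsilon^2}.\tag{2}$$
*For $1<\alpha\le2$, empirical risk minimization over a single list achieves*
$$n(\alpha,\epsilon,\delta)\le C\,\frac{r\ln^2(k/\epsilon)+\ln(1/\delta)}{(\alpha-1)\epsilon}.\tag{3}$$
*If $D<\infty$, both learners use at most $Ck\big(D\ln(k/\epsilon)+\ln(1/\delta)\big)/\epsilon$ unlabeled points.*

The theorem has the following consequences.

- **Characterization.** Together with Theorem 3, it shows that $n(1,\epsilon,\delta)$ is finite for all $\epsilon,\delta$ if and only if $\mathrm{RS}_U(\mathcal H)$ is finite.
- **Supervised learning.** Let $k=2$, $r=\mathrm{RS}_U(\mathcal H)\ge1$ and $D<\infty$. A supervised learner can obtain unlabeled points by discarding labels. Its sample complexity is therefore
$$O\left(\frac{r+\ln(1/\delta)}{\epsilon^2}+\frac{D\ln(1/\epsilon)}{\epsilon}\right).$$
Once $\epsilon\ln(1/\epsilon)\le r/D$, this matches the supervised lower bound $\Omega\big((r+\ln(1/\delta))/\epsilon^2\big)$ of [17, Theorem 10].
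- **Approximate guarantees.** Any fixed factor $\alpha>1$ costs only $\tilde O(r/\epsilon)$ labels.

**Proof.** Fix $h\in\mathcal H$ with $R(h)\le\eta+\epsilon/8$, and put $A^*=S(h)$. Let $\nu=\mu\times\mathrm{Unif}(\mathcal Y)$, so that $P\le k\nu$ pointwise. By Lemma 2 and a union bound, with probability at least $1-\delta/2$ there are sets $A_j\in\mathcal F_j$ with
$$P(A^*\setminus A_j)\le2^{-j}\qquad(0\le j\le M).\tag{4}$$
By Lemma 3, with probability at least $1-\delta/2$, all $j\ge1$, $A\in\mathcal F_{j-1}$ and $B\in\mathcal F_j$ satisfy
$$\big|(\hat P-P)(B)-(\hat P-P)(A)\big|\le\mathrm{pen}_j(A,B)\le3\sqrt{P(A\triangle B)\lambda_j}+8\lambda_j.\tag{5}$$
Assume both events. Telescoping from $B_0=\emptyset$ shows that every chain satisfies
$$P(B_j)-2\sum_{i\le j}\mathrm{pen}_i(B_{i-1},B_i)\ \le\ \text{score}\ \le\ P(B_j).\tag{6}$$

Let $j^*$ be the first $j\in\{1,\dots,M\}$ with $P(A_j)\ge P(A^*)$, or $M$ if there is none. Let $s^*$ be the score of $(A_0,\dots,A_{j^*})$. By (1),
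$$R(f_{\hat B})-\eta\le\underbrace{R(h)-\eta}_{\text{(I)}}+\underbrace{P(A^*)-s^*}_{\text{(II)}}+\underbrace{s^*-P(\hat B)}_{\text{(III)}}.$$
Term (I) is at most $\epsilon/8$. Term (III) is at most zero, by (6) and the choice of $\hat B$.

For term (II), the point of stopping at $j^*$ is that the earlier approximations are two-sided. Indeed,
$$P(A_i\triangle A^*)=2P(A^*\setminus A_i)+P(A_i)-P(A^*),$$
which is at most $2^{1-i}$ for $i<j^*$. Let $g=\max\{0,\,P(A_{j^*})-P(A^*)\}$. Then, for $1\le i\le j^*$,
$$P(A_{i-1}\triangle A_i)\le6\cdot2^{-i}+g\,\mathbf 1\{i=j^*\}.$$
Also $P(A_{j^*})\ge P(A^*)+g-2^{-M}$, by (4) and the definition of $j^*$. Substituting these bounds into (5) and (6) gives
$$\begin{aligned}\text{(II)}&\le2^{-M}-g+6\sqrt{g\lambda_{j^*}}+\sum_{i=1}^{M}\Big(15\sqrt{2^{-i}\lambda_i}+16\lambda_i\Big)\\&\le2^{-M}+\sum_{i=1}^{M}\Big(15\sqrt{2^{-i}\lambda_i}+25\lambda_i\Big),\end{aligned}$$
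where the second line uses $6\sqrt{g\lambda}\le g+9\lambda$.

Write $\Gamma=r\ln^2k+\ln(1/\delta)$. The list sizes in Lemma 2 give $\lambda_i\le Ci^2\Gamma/n$. Since $\sum_i i2^{-i/2}$ converges,
$$\text{(II)}\le\epsilon/4+C\sqrt{\Gamma/n}+CM^3\Gamma/n.$$
The quantity $M^3\epsilon$ is bounded by an absolute constant. Hence (II) is at most $3\epsilon/4$ when $n$ is a large enough multiple of $\Gamma/\epsilon^2$. This proves (2).

For (3), take $\mathcal F=\mathrm{List}(\epsilon/(8k),\delta/2)$, and write $L(B)=1-P(B)$ and $\hat L(B)=1-\hat P(B)$. With probability at least $1-\delta/2$, some $A\in\mathcal F$ has $L(A)\le\eta+\epsilon/4$. Put $\lambda=\ln(4|\mathcal F|/\delta)/n$ and $\zeta=(\alpha-1)/(\alpha+1)$. By Bernstein's inequality, with probability at least $1-\delta/2$ every $B\in\mathcal F$ satisfies
$$|\hat L(B)-L(B)|\le\sqrt{2L(B)\lambda}+\lambda\le\zeta L(B)+2\lambda/\zeta.$$
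A minimizer $\hat B$ of $\hat L$ then satisfies $(1-\zeta)L(\hat B)\le(1+\zeta)L(A)+4\lambda/\zeta$. Hence
$$R(f_{\hat B})\le\alpha\eta+\epsilon/2+18\lambda/(\alpha-1),$$
which proves (3). The bound on unlabeled points follows by summing the bound of Lemma 2 over the lists. $\square$

### 4.1 Covering independent sets

The lists rest on a statement about graphs. Let $G=(W,E)$ be a finite simple graph and $\mathcal I$ a family of independent sets. A set of edges is *shattered* if every choice of one endpoint from each edge is contained in a member of $\mathcal I$. The *dimension* of $\mathcal I$ is the largest size of a shattered set.

**Theorem 2.** *Let $\mathcal I$ have dimension at most $r$, where $r\ge1$. For every distribution $\nu$ on $W$ and every $\beta\in(0,1/2]$, there is a random independent set $J$ such that, for every $I\in\mathcal I$,*
$$\Pr\big[\nu(I\setminus J)\le\beta\big]\ \ge\ p(\beta):=\exp\big(-Cr\ln^2(1/\beta)\big).$$

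**Proof.** Delete the vertices of mass zero. Put all isolated vertices of the remaining graph into $J$, remove them, and renormalize $\nu$. If no vertex remains, we are done. Renormalizing only increases masses, so we may assume that $\nu>0$ everywhere and that no vertex is isolated.

*A convex program.* For positive weights $w$ on $W$, define
$$\Phi(w)=\min\Big\{\sum_v w(v)\exp(\theta(v))\ :\ \theta(u)+\theta(v)\ge0\text{ for all }uv\in E\Big\}.\tag{7}$$
On a sublevel set, each coordinate of $\theta$ is bounded above because $w>0$. It is also bounded below, because every vertex has a neighbor. So the minimum is attained. The constraints are linear, so at a minimizer $\theta$ there are Lagrange multipliers $\pi(e)\ge0$ with
$$\sum_{e\ni v}\pi(e)=w(v)\exp(\theta(v))\qquad\text{for all }v.\tag{8}$$
Thus $K(e\mid v)=\pi(e)/\big(w(v)\exp(\theta(v))\big)$ is a distribution on the edges at $v$.

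*A partial concept class.* For $I\in\mathcal I$, let $c_I(e)$ be the endpoint of $e$ that lies in $I$, and leave it undefined if there is none. Since $I$ is independent, there is at most one such endpoint. Naming the endpoints of each edge $0$ and $1$ makes $\{c_I\}$ a binary partial concept class on $E$ of VC dimension at most $r$.

> **Procedure 2: Sampling the independent set**
>
> Set $m=16r$, $T=\lceil11\ln(1/\beta)\rceil$ and $a_0\equiv1$. For $t=0,\dots,T-1$:
>
> 1. Solve (7) with $w=\nu a_t$, obtaining $\theta_t,\pi_t,K_t$.
> 2. Draw $m$ independent pairs $(e_i,v_i)$, with $v_i\sim\nu$ and $e_i\sim K_t(\cdot\mid v_i)$.
> 3. Run the predictor of Lemma 1 on the edges $e_i$ with labels $v_i$. It returns an endpoint $g_t(e)$ of every edge $e$.
> 4. Set $\ell_t(v)=\Pr_{e\sim K_t(\cdot\mid v)}[g_t(e)\ne v]$ and $a_{t+1}(v)=a_t(v)\big(\tfrac32-\ell_t(v)\big)$.
>
> Solve (7) with $w=\nu a_T$, and output $J=\{v:\theta_T(v)<0\}$.

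The constraints in (7) make $J$ independent.

*The program value never increases.* Let $d_t(v)=\nu(v)a_t(v)\exp(\theta_t(v))$. Every edge has exactly one endpoint different from $g_t(e)$. Hence (8) gives
$$\sum_vd_t(v)\ell_t(v)=\sum_e\pi_t(e)=\frac12\sum_vd_t(v).$$
Since $\theta_t$ remains feasible in the next round,
$$\Phi(\nu a_{t+1})\le\sum_vd_t(v)\big(\tfrac32-\ell_t(v)\big)=\Phi(\nu a_t).$$
The choice $\theta=0$ shows that $\Phi(\nu)\le1$. Outside $J$ we have $\exp(\theta_T(v))\ge1$, so every run satisfies
$$\sum_{v\notin J}\nu(v)a_T(v)\le1.\tag{9}$$

*Progress on a fixed independent set.* Fix $I\in\mathcal I$. We may assume $\nu(I)>\beta$. Define
$$Z_t=\sum_{v\in I}\frac{\nu(v)}{a_t(v)},\qquad q_t(v)=\frac{\nu(v)\mathbf 1\{v\in I\}}{a_t(v)Z_t}.$$
By Cauchy–Schwarz and (9),
$$\nu(I\setminus J)^2\le\Big(\sum_{v\notin J}\nu(v)a_T(v)\Big)Z_T\le Z_T.\tag{10}$$
Call round $t$ *good* if $\mathbb E_{v\sim q_t}\ell_t(v)\le1/8$. By convexity, $(3/2-\ell)^{-1}\le2/3+4\ell/3$ on $[0,1]$. A good round therefore has $Z_{t+1}\le\frac56Z_t$. If all rounds are good, then $Z_T\le(5/6)^T\le\beta^2$, and (10) gives $\nu(I\setminus J)\le\beta$.

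*The probability of a good round.* Condition on the earlier rounds. Suppose first that step 2 drew its vertices from $q_t$ in place of $\nu$. Every possible pair $(e,v)$ would satisfy $c_I(e)=v$, and $\mathbb E_{q_t}\ell_t$ would be the error of $g_t$ on a fresh pair. By Lemma 1, its expectation would be at most $r/(m+1)\le1/16$. By Markov's inequality, the round would be good with probability at least $1/2$.

We now change measure. Since $2^{-t}\le a_t\le(3/2)^t$, we have $Z_t\ge\beta(2/3)^t$, and hence $q_t\le(3^T/\beta)\,\nu$. Under the actual sampling rule, the round is therefore good with conditional probability at least $\frac12(\beta3^{-T})^m$. All rounds are good with probability at least
$$2^{-T}(\beta3^{-T})^{mT}\ge\exp\big(-Cr\ln^2(1/\beta)\big).\qquad\square$$

The exponent $2$ on the logarithm cannot be lowered. Alon et al. [1] construct partial classes of VC dimension one on $N$ points for which any family of total functions extending every concept has size at least $N^{(\log N)^{1-o(1)}}$. View these concepts as independent sets in a matching with $N$ edges. Take $\nu$ uniform and $\beta=1/(4N)$, so that $\nu(I\setminus J)\le\beta$ means $I\subseteq J$. If this event has probability at least $p$ for each of the at most $3^N$ concepts, then some $O(N/p)$ draws of $J$ cover them all. Hence $\ln(1/p)\ge\ln^{2-o(1)}(1/\beta)$.

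**Computational complexity.** Our guarantees are statistical. The finest list has size $\exp\big(O(r\ln^2(k/\epsilon))\big)$ for constant $\delta$, and we make no claim of polynomial running time.

## 5 Lower Bounds

The following bounds hold for each class separately, even if the learner is given $\mu$.

**Theorem 3.** *Suppose $\mathcal H$ shatters $r\ge1$ conflicting pairs $\big((x_i,y_i),(x_i',y_i')\big)$.*

*(a) If $k\ge3$ and $\epsilon,\delta\le1/64$, then*
$$n(1,\epsilon,\delta)\ge c\,\frac{r+\ln(1/\delta)}{\epsilon^2}.$$
*The same holds for $k=2$ if $x_i=x_i'$ for every $i$.*

*(b) Let $k\ge2$, $r\ge2$ and $1\le\alpha<\alpha_0:=(1+\sqrt2)/2$. Put $\xi=(1-\alpha/\alpha_0)/2$. If $\epsilon,\delta<\xi/4$, then*
$$n(\alpha,\epsilon,\delta)\ge\frac{\xi^2(r-1)}{4\epsilon}.$$

Thus, for fixed $k\ge3$, bound (2) is optimal for every class of positive dimension. For fixed $k\ge2$ and $1<\alpha<\alpha_0$, the dependence of (3) on $r$ and $\epsilon$ is optimal up to its logarithmic factor, for every class of dimension at least two.

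**Proof.** Choose $z_i\in U(x_i)\cap U(x_i')$. A predictor $f$ is robustly wrong on every example at $x_i$ or $x_i'$ whose label differs from $f(z_i)$. Our distributions are mixtures of components indexed by $i$. We reveal how each labeled example was generated, which can only help the learner. In particular, different pairs need not use different points.

*(a)* Let $\gamma=8\epsilon\le1/8$, and choose labels $y_i''\notin\{y_i,y_i'\}$. For $\sigma\in\{\pm1\}^r$, define $P_\sigma$ by drawing $i$ uniformly and then tossing a fair coin.

- On heads, output $x_i$, with label $y_i$ with probability $3/4+\sigma_i\gamma$ and label $y_i''$ otherwise.
- On tails, output $x_i'$, with label $y_i'$ with probability $3/4-\sigma_i\gamma$ and label $y_i''$ otherwise.

The marginal does not depend on $\sigma$. In component $i$, the labels $y_i,y_i',y_i''$ have probabilities $3/8+\sigma_i\gamma/2$, $3/8-\sigma_i\gamma/2$ and $1/4$. By shattering, some hypothesis has robust accuracy at least $3/8+\gamma/2$ in every component.

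Set $\hat\sigma_i=1$ if $\hat f(z_i)=y_i$, and $\hat\sigma_i=-1$ otherwise. The robust accuracy of $\hat f$ in component $i$ is at most $3/8+\gamma/2$, and it is at most $3/8-\gamma/2$ if $\hat\sigma_i\ne\sigma_i$. Hence
$$R(\hat f)-\eta\ge\frac\gamma r\,|\{i:\hat\sigma_i\ne\sigma_i\}|.$$
A successful learner therefore gets at most $r/8$ signs wrong with probability at least $1-\delta$, and at most $r/4$ in expectation.

We use $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$. It shows that the laws of one example under two vectors differing in one sign have divergence at most $37\gamma^2/r$. For uniform $\sigma$, Pinsker's inequality then shows that each sign is wrong with probability at least
$$\tfrac12\Big(1-\sqrt{37n\gamma^2/(2r)}\Big).$$
This forces $n\ge r/(74\gamma^2)$.

The learner also distinguishes the all-plus vector from the all-minus vector, with error at most $\delta$ under each. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12\exp(-37n\gamma^2)$. The two bounds together prove the claim for $k\ge3$.

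If $k=2$ and $x_i=x_i'$, give $x_i$ the label $y_i$ with probability $(1+\sigma_i\gamma)/2$ and the label $y_i'$ otherwise. The accuracy gap is again $\gamma$, and the same divergence bounds hold.

*(b)* Let $s=1/\sqrt2$ and $\rho=4\epsilon/\xi$. Draw independent bits $\sigma_1,\dots,\sigma_{r-1}$, each equal to $0$ with probability $s$. The distribution $P_\sigma$ outputs $(x_r,y_r)$ with probability $1-\rho$. Otherwise it draws $i<r$ uniformly and proceeds as follows.

- With probability $1-s$, it outputs $(x_i',y_i')$.
- With probability $s$, it outputs $x_i$, with label $y_i$ if $\sigma_i=0$ and label $y_i'$ if $\sigma_i=1$.

The marginal again does not depend on $\sigma$. By shattering, one hypothesis protects $(x_r,y_r)$, every $(x_i,y_i)$ with $\sigma_i=0$, and every $(x_i',y_i')$ with $\sigma_i=1$. Its risk in component $i$ is at most $1-s$ if $\sigma_i=0$, and at most $s$ otherwise. Let $L^*$ be the average of these bounds over $i<r$. Then
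$$\eta\le\rho L^*,\qquad\mathbb EL^*=2s(1-s)=\frac1{2\alpha_0}.$$

Let $L$ be the average over $i<r$ of the probability that the label in component $i$ differs from $\hat f(z_i)$. Then $R(\hat f)\ge\rho L$.

Component $i$ occurs in the labeled sample with probability at most $n\rho/(r-1)$. Given that it does not occur, $\sigma_i$ keeps its prior distribution and is independent of $\hat f(z_i)$. Averaged over $\sigma_i$, the label is $y_i$ with probability $s^2=1/2$ and $y_i'$ otherwise. Therefore
$$\mathbb EL\ge\frac12\Big(1-\frac{n\rho}{r-1}\Big).$$

If $n\le\xi(r-1)/\rho$, then $\mathbb E[L-\alpha L^*]\ge\xi/2$. Since $L-\alpha L^*\le1$, it exceeds $\xi/4$ with probability at least $\xi/4$. On that event $R(\hat f)>\alpha\eta+\epsilon$. So, for some fixed $\sigma$, the learner fails with probability greater than $\delta$. $\square$

**Both rates occur for two labels.** For $k=2$ and $\alpha=1$, our bounds place the label complexity between the orders $r/\epsilon$ and $r/\epsilon^2$. No function of $r$ alone can close this gap. When $U(x)=\{x\}$, part (a) gives the rate $r/\epsilon^2$. We now show that the block class of Section 3 with $r$ blocks has rate $\tilde O(r/\epsilon)$.

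In one block, let $p=\mu(x_i)$ and $p'=\mu(x_i')$. Unlabeled data determine these to any accuracy. Let $b=P(x_i,2)$ and $b'=P(x_i',1)$. The two choices available to a hypothesis protect mass $p-b$ and $p'-b'$. The two constant labelings of the block protect at least $p-b+b'$ and $p'-b'+b$.

By Bernstein's inequality, with probability at least $1-\delta$, the empirical frequencies in all blocks satisfy $b-\lambda\le\frac32\hat b\le2b+\lambda$, and likewise for $b'$, where $\lambda=C\ln(2r/\delta)/n$. Label the whole block $1$ if $p-p'\ge\frac32(\hat b-\hat b')$, and $2$ otherwise. In the first case $p-p'\ge b-2b'-2\lambda$, so
$$p-b+b'\ge\max\{p-b,\ p'-b'\}-2\lambda.$$
The second case is symmetric. Summing over the blocks gives excess risk $O(r\ln(2r/\delta)/n)$.

## 6 Conclusion

The robust shattering dimension decides whether a bounded number of labels, together with unlabeled data, suffices to match the best robust risk. For a fixed number of labels, the label complexity is linear in this dimension. Two limitations remain. Our distribution-free bound on unlabeled data requires $D<\infty$, and without that condition we prove only a distribution-dependent bound. The learner is also not computationally efficient.

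## Appendix

A partial concept takes values in $\{0,1,\star\}$, where $\star$ means undefined. A class of partial concepts shatters a set if it realizes every $\{0,1\}$-pattern on that set.

**Lemma 1 (One-inclusion predictor [13, 1]).** *For a partial concept class of VC dimension at most $r$, there is a map from labeled samples to total binary functions with the following property. Suppose one concept in the class is defined and correct on the whole support of a distribution of labeled examples. Then the output on $m$ independent examples has expected error at most $r/(m+1)$.*

On samples that no concept realizes, the map may be defined arbitrarily.

**Lemma 2 (Lists from unlabeled data).** *Suppose $\mathrm{RS}_U(\mathcal H)\le r$ with $r\ge1$, and let $\nu=\mu\times\mathrm{Unif}(\mathcal Y)$. For $\beta,\delta\in(0,1/2]$, there is a procedure $\mathrm{List}(\beta,\delta)$ that draws finitely many unlabeled points and returns a nonempty family $\mathcal F$ of conflict-free sets with*
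$$\ln|\mathcal F|\le C\big(r\ln^2(1/\beta)+\ln(1/\delta)\big).$$
*For each fixed $h\in\mathcal H$, with probability at least $1-\delta$, some $A\in\mathcal F$ has $\nu(S(h)\setminus A)\le\beta$. If $D<\infty$, at most $C\big(D\ln(1/\beta)+\ln(1/\delta)\big)/\beta$ points are needed.*

**Proof.** We sample from $\nu$ by attaching a uniformly random label to an unlabeled point.

*The general case.* Enumerate $\mathcal X\times\mathcal Y$ as $v_1,v_2,\dots$. Draw $\lceil(4/\beta)\ln(4/\delta)\rceil$ examples, and let $N$ be the largest index seen. Let $N^*$ be the least index with $\nu\{v_i:i>N^*\}\le\beta/4$. The indices $i\ge N^*$ have mass greater than $\beta/4$, so $N\ge N^*$ with probability at least $1-\delta/4$.

Draw $C(N+\ln(1/\delta))/\beta^2$ further examples, with empirical distribution $\hat\nu$. Apply Hoeffding's inequality to each of the $2^N$ subsets of $\{v_1,\dots,v_N\}$, with deviation $\beta/4$. With overall probability at least $1-\delta/2$,
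$$\nu(A)\le\hat\nu(A)+\beta/2\quad\text{for every }A\subseteq\mathcal X\times\mathcal Y.$$
Apply Theorem 2 to $\hat\nu$, the conflict graph on its support, and the restrictions of the sets $S(h)$. Return $\lceil\ln(2/\delta)/p(\beta/2)\rceil$ independent draws of $J$. With probability at least $1-\delta/2$, one of them has $\hat\nu(S(h)\setminus J)\le\beta/2$. This proves the general case.

For $D<\infty$ we use a different procedure, in four steps.

*Step 1: a finite class.* Draw $N_1=C(D\ln(1/\beta)+\ln(1/\delta))/\beta$ examples. Let $\mathcal H_0$ contain one hypothesis for each trace of a safe set on this sample. The sets $S(h)\setminus S(h')$ form a class of VC dimension $O(D)$. By the $\varepsilon$-net theorem, with probability at least $1-\delta/3$ the sample meets every such set of mass greater than $\beta/2$. On that event, the representative $h_0\in\mathcal H_0$ of our fixed $h$ satisfies
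$$\nu(S(h)\setminus S(h_0))\le\beta/2.\tag{11}$$
Sauer's lemma gives
$$\ln|\mathcal H_0|\le D\ln(eN_1/D)\le C\big(D\ln(1/\beta)+\ln(1/\delta)\big).$$

*Step 2: a finite graph.* The *type* of an example $v$ is $\tau(v)=\{f\in\mathcal H_0:v\in S(f)\}$. Form a graph on all nonempty types of examples in $\mathcal X\times\mathcal Y$, joining two types if some conflicting pair has those types. Conflicting examples have disjoint types, so there are no loops.

For $f\in\mathcal H_0$, the set $I_f=\{\tau:f\in\tau\}$ is independent. The family $\{I_f\}$ has dimension at most $r$, because conflicting pairs that witness a shattered set of edges are shattered by $\mathcal H$. Every independent set $J$ of types gives a conflict-free set $A_J=\{v:\tau(v)\in J\}$.

*Step 3: a minimax argument.* Put $\gamma=\beta/24$ and $b=\lceil\ln(1/\gamma)/p(\gamma)\rceil$. A *plan* $\Lambda$ assigns an independent set of types to each $f\in\mathcal H_0$, using at most $b$ distinct sets.

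Fix a distribution $w$ on $\mathcal H_0$. Consider the finite game in which one player chooses a plan $\Lambda$, the other chooses a type $\tau$, and the first pays $w\{f:\tau\in I_f\setminus\Lambda(f)\}$. Against any distribution on types, the first player can draw $b$ sets from Theorem 2 with accuracy $\gamma$ and assign each $f$ its best one. The expected payment is at most $\gamma+(1-p(\gamma))^b\le2\gamma$.

By the minimax theorem, there is a distribution $Q_w$ on plans such that, for every example $v$,
$$\sum_fw(f)\Pr_{\Lambda\sim Q_w}\big[v\in S(f)\setminus A_{\Lambda(f)}\big]\le2\gamma.\tag{12}$$
For examples of empty type, the left side is zero.

*Step 4: multiplicative weights.* Let $N_2=\lceil\ln(3|\mathcal H_0|/\delta)/\gamma\rceil$, and give each $f\in\mathcal H_0$ weight one. In round $t=1,\dots,N_2$, let $w_t$ be the normalized weights, and define
$$\ell_t(f,v)=\Pr_{\Lambda\sim Q_{w_t}}\big[v\in S(f)\setminus A_{\Lambda(f)}\big].$$
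Draw a fresh $u_t\sim\nu$, and multiply the weight of each $f$ by $1+\ell_t(f,u_t)$. By (12), the total weight grows by a factor of at most $1+2\gamma$ in each round. Hence
$$\prod_t\big(1+\ell_t(h_0,u_t)\big)\le|\mathcal H_0|\exp(2\gamma N_2).\tag{13}$$

Let $\bar\ell_t=\mathbb E_{v\sim\nu}\ell_t(h_0,v)$. Since $1/(1+\ell)\le1-\ell/2$ on $[0,1]$, each factor of
$$\prod_t\frac{\exp(\bar\ell_t/2)}{1+\ell_t(h_0,u_t)}$$
has conditional expectation at most one. By Markov's inequality, the product is at most $3/\delta$ with probability at least $1-\delta/3$. Together with (13), this gives
$$\frac1{N_2}\sum_t\bar\ell_t\le4\gamma+\frac{2\ln(3|\mathcal H_0|/\delta)}{N_2}\le6\gamma.$$

Now draw $t$ uniformly and $\Lambda\sim Q_{w_t}$. By Markov's inequality, with probability at least $1/2$,
$$\nu\big(S(h_0)\setminus A_{\Lambda(h_0)}\big)\le12\gamma=\beta/2.$$
Repeat this last draw $\lceil\log_2(3/\delta)\rceil$ times, and return all sets $A_J$ used by the sampled plans. Except with probability $\delta/3$, one of the plans satisfies the last inequality, and (11) then gives the required approximation. The list has at most $b\lceil\log_2(3/\delta)\rceil$ members, and the procedure uses $N_1+N_2$ unlabeled points. $\square$

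**Lemma 3 (Validity of the penalties).** *Conditional on the lists in Algorithm 1, with probability at least $1-\delta/2$, inequality (5) holds for all $1\le j\le M$, $A\in\mathcal F_{j-1}$ and $B\in\mathcal F_j$.*

**Proof.** The labeled sample is independent of the lists. Fix $j,A,B$, and write $\lambda=\lambda_j$, $\Delta=P(A\triangle B)$ and $\hat\Delta=\hat P(A\triangle B)$. Both $\mathbf 1_B-\mathbf 1_A$ and $\mathbf 1_{A\triangle B}$ have variance at most $\Delta$. By Bernstein's inequality, except with probability $4\exp(-n\lambda)$,
$$\big|(\hat P-P)(B)-(\hat P-P)(A)\big|\le\sqrt{2\Delta\lambda}+2\lambda$$
and
$$|\hat\Delta-\Delta|\le\sqrt{2\Delta\lambda}+\lambda\le\Delta/2+2\lambda.$$
The second inequality gives $\Delta\le2\hat\Delta+4\lambda$ and $\hat\Delta\le\frac32\Delta+2\lambda$. Therefore
$$\sqrt{2\Delta\lambda}+2\lambda\le2\sqrt{\hat\Delta\lambda}+5\lambda\le3\sqrt{\Delta\lambda}+8\lambda,$$
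which yields (5). The total failure probability is at most
$$\sum_{j\ge1}4|\mathcal F_{j-1}||\mathcal F_j|\exp(-n\lambda_j)\le\delta/2.\qquad\square$$
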